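# Limits of Inductive Constructions for the Unique Completability of Low Rank Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

A graph is globally completable in $\mathbb R^d$ if the entries indexed by its edges determine every generic positive semidefinite matrix of rank $d$ among the positive semidefinite matrices of rank at most $d$. Jackson, Jordán and Tanigawa showed that for $d=1$ these graphs are generated from a loop by three local operations.

We prove that no such theorem exists for any $d\ge2$. For every $s$ we construct globally completable graphs which cannot be obtained from a smaller globally completable graph by an operation that inserts a subgraph on at most $s$ vertices and preserves global, or just local, completability. The operation may delete any number of edges and vertices.

When the diagonal is known, completability becomes rigidity. Here we consider operations which delete no vertices, and show that finitely many operations preserving global rigidity give an inductive construction of the globally rigid graphs in $\mathbb R^d$ if and only if $d\le2$. We obtain the corresponding negative result for rigid graphs when $d\ge4$.

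## 1 Introduction

The known entries of a partially filled Gram matrix form a graph, and one would like to tell from this graph whether a low rank completion is unique. A standard approach is to find operations which preserve uniqueness and to show that they generate all the graphs in question. We show that for completability this approach stops at rank one.

### 1.1 Completability and graph operations

We use the terminology of [10]. Graphs may have loops but no parallel edges. Two maps $p,q:V\to\mathbb R^d$ on a graph $G=(V,E)$ are *equivalent* if $\langle p_u,p_v\rangle=\langle q_u,q_v\rangle$ for all $uv\in E$, and *congruent* if this holds for all $u,v\in V$. A map is *generic* if its coordinates are algebraically independent over $\mathbb Q$.

The graph is *globally completable* in $\mathbb R^d$ if, for every generic $p$, each $q$ equivalent to $p$ is congruent to $p$. It is *locally completable* if this holds for all $q$ near $p$. Using distances instead of inner products defines *global rigidity* and *rigidity* of simple graphs.

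An *operation* is a pair of graphs $(P',P)$. Its *boundary* is $B=V(P')\cap V(P)$, and we write $I'=V(P')\setminus B$ and $I=V(P)\setminus B$. A *host* is a graph $H$ which shares with $P'\cup P$ exactly the vertices of $B$ and no edges. The operation turns $H\cup P'$ into $H\cup P$, and we allow vertices to be renamed. It *preserves* a property if $H\cup P$ has the property whenever $H\cup P'$ does.

The *size* of the operation is $|V(P)|$, and it is an *extension* if $I'=\emptyset$. Edges which must be present for the operation to apply are put in both $P'$ and $P$. Edge addition, $k$-extension, double 1-extension and the splitting of a vertex of given degree are all extensions.

A graph is *smaller* than another if it has fewer vertices or fewer edges. A *finite inductive construction* of a class is a finite set of operations which preserve the class and produce all but finitely many of its members from smaller members.

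### 1.2 Previous work

Singer and Cucuringu [13] introduced completability and characterized it for $d=1$. Jackson, Jordán and Tanigawa [10, Theorem 30] showed that the globally completable graphs in $\mathbb R^1$ are generated from a loop by simple 0-extensions, double 1-extensions and edge additions. They also proved, in all dimensions, that simple 0-extension preserves global completability, and that double 1-extension preserves both local completability and their stress condition for global completability. These operations and their variants are applied further in [6, 11].

For $d\le 2$, the globally rigid graphs on at least $d+2$ vertices are generated from $K_{d+2}$ by 1-extensions and edge additions. For $d=2$ this is due to Jackson and Jordán [9], together with results of Connelly [2] and Hendrickson [8].

In higher dimensions particular operations are known to fail. Double 1-extension does not preserve global completability in $\mathbb R^2$ [10]. X-replacement preserves neither rigidity in $\mathbb R^4$ [7] nor, by an example of Jordán, global rigidity in $\mathbb R^3$ [12, Section 4.1]. These examples do not exclude a longer list of more complicated operations. See [4, 12] for surveys.

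### 1.3 New results

Our main result, Theorem 14, shows that the globally completable graphs in $\mathbb R^d$ have no finite inductive construction for any $d\ge2$. This remains so if we admit operations which only preserve local completability and use them whenever they happen to give a globally completable graph.

Theorem 11 treats matrices with known diagonal. There is no finite inductive construction by extensions for global rigidity when $d\ge3$, or for rigidity when $d\ge4$. By the results above, the range of dimensions is best possible for both global properties.

The examples are chains of clusters which have large girth and only one more edge than local completability requires. Their order can be taken to be $2^{O(s)}$ for fixed $d$. Thus operations of size $\Omega(\log n)$ are needed for some graphs on $n$ vertices.

## 2 Preliminaries

### 2.1 Motions and stresses

A *motion* of $(G,p)$ is a map $f:V\to\mathbb R^d$ with $\langle p_u,f_v\rangle+\langle p_v,f_u\rangle=0$ for all $uv\in E$. The matrix of this system is $C(G,p)$, and its generic rank is denoted by $\operatorname{rank}G$. For generic $p$ this rank equals the transcendence degree of the *edge values* $\langle p_u,p_v\rangle$, $uv\in E$.

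The motions $f=Sp$ with $S$ skew-symmetric are *trivial*. A graph with at least $d$ vertices is locally completable if and only if its generic motions are all trivial, that is, $\operatorname{rank}G=d|V|-\binom d2$ [13].

For $\omega\in\mathbb R^E$ let $\Omega=\Omega(\omega)$ be the symmetric matrix with entries $\omega_{uv}$ off the diagonal and $2\omega_{vv}$ on it, and with zeros at non-edges. Then
$$\omega^\top C(G,p)f=\sum_v\langle f_v,(\Omega p)_v\rangle=\sum_v\langle p_v,(\Omega f)_v\rangle. \tag{1}$$
We say that $\omega$ is *in equilibrium* at $v$ if $(\Omega p)_v=0$. It is a *stress* if it is in equilibrium at every vertex.

**Lemma 1.** *Let $G$ be locally completable with at least $d$ vertices, let $p$ be generic, and let $q$ be equivalent to $p$. Then*

*(a) every $\langle q_u,q_v\rangle$ is algebraic over the field generated by the edge values;*

*(b) every stress of $(G,p)$ is a stress of $(G,q)$.*

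*Proof.* The entries of a symmetric matrix of rank at most $d$ have transcendence degree at most $d|V|-\binom d2$. The edge values already attain this bound, which gives (a). Part (b) is shown, following Connelly [2], in the proof of [10, Theorem 21]. □

### 2.2 Rigidity and cluster graphs

Let $G^\circ$ denote a simple graph $G$ with a loop added at every vertex.

**Theorem 2** ([10, Corollaries 7 and 8]). *$G$ is rigid (globally rigid) in $\mathbb R^d$ if and only if $G^\circ$ is locally (globally) completable in $\mathbb R^{d+1}$.*

The *cluster graph* of a loopless multigraph $\Gamma$ is obtained by replacing each vertex of degree $k$ by $K_k^\circ$, so that the edges of $\Gamma$ become disjoint.

**Theorem 3** ([10, Theorems 12 and 14], see also [3]). *Let $d\ge2$ and let $\Gamma$ have at least two edges. Its cluster graph is locally completable in $\mathbb R^d$ if $\Gamma$ has $\binom d2$ edge-disjoint spanning trees. It is globally completable if $\Gamma-e$ has such trees for every edge $e$.*

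**Theorem 4** (Hendrickson [8]). *A globally rigid graph in $\mathbb R^d$ on at least $d+2$ vertices is $(d+1)$-connected and remains rigid when any edge is deleted.*

To *eliminate* a vertex is to delete it and make its neighbours pairwise adjacent.

**Lemma 5** (Tanigawa [14]). *Let $v$ have degree at least $d+1$ in $G$. If $G-v$ is rigid in $\mathbb R^d$ and eliminating $v$ gives a globally rigid graph, then $G$ is globally rigid.*

## 3 Chains of clusters

### 3.1 The construction

Fix $d\ge2$ and $s\ge1$. Put $h=\binom d2$ and $\gamma=2s+d$. Let $V_1,\dots,V_d$ be disjoint sets of the same odd size $N>(2d)^{\gamma+4}$.

A *cycle system* consists of a Hamilton cycle on each $V_i$ and a Hamilton cycle of the complete bipartite graph on each pair $V_i,V_j$. Its union is a $2d$-regular simple graph. We use a switching argument in the style of Erdős and Sachs [5].

**Lemma 6.** *Some cycle system has girth greater than $\gamma$.*

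*Proof.* Choose a system of maximum girth $\ell$ with as few $\ell$-cycles as possible, and suppose $\ell\le\gamma$. An $\ell$-cycle $Q$ has a vertex $v$ at which exactly one of its edges belongs to a certain Hamilton cycle $F$ of the system. Choose $w$ in the class of $v$ at distance more than $\gamma$ from $v$, and interchange $v$ and $w$ in $F$.

Consider a cycle of length at most $\ell$ in the new system. The corresponding old edges have even degree at all vertices other than $v,w$. They cannot contain a path from $v$ to $w$, so all their degrees are even. Hence they form an old $\ell$-cycle. The edges of $Q$ no longer form a cycle, contradicting our choice. □

Take such a system. Choose a path $x_1\dots x_d$ with $x_j\in V_j$ and delete its edges. Delete one edge from each of the other bipartite Hamilton cycles, and choose $2h-d$ further vertices in $V_1$. Since $N$ is large, we can choose the path, these edges and these vertices at mutual distance more than $\gamma$.

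Call the resulting graph $K$. Call $x_1,\dots,x_d$ and the further vertices *marked*. Any two vertices which are marked or incident with a deleted edge have distance more than $2s$ in $K$.

Let $t=2s+1$ and take copies $K^1,\dots,K^t$ of $K$, the *clusters*. Add pairwise disjoint edges, the *links*: $h$ between $K^i$ and $K^{i+1}$ for each $i<t$, and one *closing link* between $K^t$ and $K^1$. Their ends are the *terminals*. We choose the links as follows.

- The terminals of each cluster are marked and include $x_1,\dots,x_d$. This is possible since $h+1\ge d$.
- The copies of $x_2,\dots,x_{d-1}$ in $K^i$ are linked to $K^{i+1}$, or to $K^{t-1}$ if $i=t$, and no link joins two such vertices. This is possible since $h\ge2(d-2)$.

The resulting graph $G$ is a *$(d,s)$-chain*. Since $K$ has $dN+h(2N-1)=d|V(K)|-h$ edges, the construction gives:

**(G1)** $|E(G)|=d|V(G)|-h+1$.

**(G2)** $G$ has girth greater than $2s$.

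**(G3)** All degrees lie between $2d-1$ and $2d+1$. The vertices of degree $2d-1$ have mutual distance more than $2s$ and are not ends of the closing link.

For $d\ge3$, a *looped $(d,s)$-chain* is obtained by replacing the cycle on each $V_i$, in every cluster, by a loop at each of its vertices. It also satisfies (G1).

### 3.2 Global completability of chains

**Lemma 7.** *Let $K$ be a cluster of a chain or a looped chain, and let $p$ be generic. Let $W$ be the space of weights on $E(K)$ which are in equilibrium at every non-terminal. Then*

*(a) $K$ is locally completable and the rows of $C(K,p)$ are independent;*

*(b) if $z\in\mathbb R^{V(K)}$ satisfies $(\Omega(w)z)_v=0$ for all $w\in W$ and all non-terminals $v$, then $z_u=\langle a,p_u\rangle$ for some fixed $a\in\mathbb R^d$.*

*Proof.* As in the proof of [10, Theorem 12], we use the coordinate axes. Let $p^0$ map $V_i$ to $e_i$, and let $f$ be a motion of $(K,p^0)$.

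The odd cycle or the loops on $V_i$ force the $i$th coordinate of $f$ to vanish on $V_i$. The Hamilton path on $V_i\cup V_j$ forces the $j$th coordinate on $V_i$ and the $i$th coordinate on $V_j$ to be opposite constants. So $f$ is trivial. With the edge count, this proves (a).

The terminals meet every $V_i$, so the columns of $C(K,p^0)$ indexed by non-terminals are independent. Hence $W$ varies continuously with $p$ near $p^0$. Linear functions of $p$ always solve the equations in (b). It therefore suffices to show that at $p^0$ the solutions form a space of dimension at most $d$.

The Hamilton path on $V_j\cup V_{j+1}$ has ends $x_j,x_{j+1}$. Alternating weights $\pm1$ along it belong to $W$. They force $z$ to be equal at the two path neighbours of each non-terminal.

For $j\ge2$ the only terminal in $V_j$ is $x_j$. Thus the path with $j=1$ shows that $z$ is constant on $V_1$. The paths with $j\ge2$ show that it is constant on $V_j$ and on $V_{j+1}$. If $d=2$, we treat $V_2$ by weighting its odd cycle so that the signs alternate except at $x_2$. In all cases $z$ is constant on each class. □

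**Theorem 8.** *Every $(d,s)$-chain and every looped $(d,s)$-chain $G$ is globally completable in $\mathbb R^d$. It remains locally completable when any link is deleted.*

*Proof.* Contracting the clusters gives a multigraph $\Gamma$ such that $\Gamma-e$ has $h$ edge-disjoint spanning trees for every $e$. By Lemma 7(a) and Theorem 3, $G-e$ is locally completable for every link $e$. Here we use that a trivial motion is determined by its values on $h\ge d-1$ generic vertices.

Let $p$ be generic. By (G1), $(G,p)$ has a unique non-zero stress $\omega$ up to scaling, and $\omega$ is non-zero on every link. Let $q$ be equivalent to $p$. We shall show that $p$ and $q$ are congruent on each cluster $K$. Theorem 3 then makes them congruent on the set of all terminals. Since every cluster has at least $d$ terminals, they are congruent everywhere.

Let $\mathbb F$ be the field of real numbers algebraic over $\mathbb Q(p|_K)$. Fix $y\in V(K)$ and a non-terminal $v$ of $K$. For $u\in V(K)$ put $z_u=\langle q_u,q_y\rangle$. By Lemma 1(a), the linear form
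$$\xi(w)=(\Omega(w)z)_v\qquad(w\in\mathbb R^{E(K)})$$
has coefficients in $\mathbb F$. By Lemma 1(b), $\xi(\omega|_K)=0$.

Regard $\xi$ as a vector and extend it by zero to $E(G)$. It is orthogonal to $\omega$, so $\xi=C(G,p)f$ for some $f$ with coordinates in $\mathbb F(p)$. The equations indexed by $E(K)$ have a solution over $\mathbb F$. After subtracting a trivial motion we may therefore assume that $f|_K$ has coordinates in $\mathbb F$. On every other cluster $K^i$ we have $f=S_ip$ with $S_i$ skew-symmetric.

The coordinates of $p$ outside $K$ are algebraically independent over $\mathbb F$. Differentiate $\xi=C(G,p)f$ with respect to the coordinates of $p_x$, where $x\notin V(K)$, and multiply by $\omega^\top$. By (1) we get $(\Omega f)_x=0$. If $x\in V(K^i)$ is an end of a link $xx'$, we subtract $S_i(\Omega p)_x=0$ and divide by $\omega_{xx'}$ to obtain
$$f_{x'}=S_ip_{x'}. \tag{2}$$

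Hence $S_i=S_{i+1}$ whenever both are defined. If $K$ is $K^1$ or $K^t$, all the $S_i$ are equal. Otherwise $K=K^j$ with $1<j<t$. Then (2) determines $S_1=S_{j-1}$ and $S_t=S_{j+1}$ from $f|_K$, so their entries lie in $\mathbb F$. By (2) for the closing link, $S_1-S_t$ annihilates a vector which is generic over $\mathbb F$. So again all the $S_i$ are equal.

By (2), $f$ now agrees with a trivial motion on the terminals of $K$. Subtracting this motion and using (1), we see that $\xi$ vanishes on $W$. As $v$ and $y$ were arbitrary, Lemma 7(b) gives $q=Ap$ on $K$ for some matrix $A$.

Equivalence says that $(A^\top A-I_d)p$ is a motion of $K$. Thus the symmetric matrix $A^\top A-I_d$ is skew-symmetric, and $A$ is orthogonal. □

A globally completable graph need not have a non-zero stress. The next lemma will show that the extra edge in (G1) is nevertheless necessary.

**Lemma 9.** *Suppose that $G$ has two vertex-disjoint locally completable subgraphs $K_1,K_2$, each with at least $d$ vertices, on whose edges all generic stresses of $G$ vanish. Then $G$ is not globally completable.*

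*Proof.* We may assume that $G$ is locally completable. Let $p$ be generic, let $n_i=|V(K_i)|$, and let $D$ consist of $d$ vertices of $K_2$.

Let $\mathbb L$ be generated by the edge values outside $K_1\cup K_2$. Its transcendence degree is
$$d|V|-h-(dn_1-h)-(dn_2-h).$$
Let $X$ consist of the coordinates of $p|_{K_1}$ and the products $\langle p_u,p_v\rangle$ with $u\in D$ and $v\in V(K_2)$. Then $|X|=dn_1+dn_2-h$.

The field $\mathbb L(X)$ contains all edge values and the coordinates of $p|_{K_1}$. By Lemma 1(a), $\mathbb Q(p)$ is a finite extension of it. Comparing transcendence degrees shows that $X$ is algebraically independent over $\mathbb L$. Hence the Gram determinant of $p|_D$ is not a square in $\mathbb L(X)$. It is a square in $\mathbb Q(p)$, so the extension has even degree.

The minimal polynomial of a primitive element is real, has even degree and has a simple real root. It therefore has another real root. This gives an embedding $\mathbb Q(p)\to\mathbb R$ which fixes $\mathbb L(X)$ and is not the identity. The image $q$ of $p$ is equivalent to $p$, agrees with $p$ on $K_1$, and differs from $p$. So it is not congruent to $p$. □

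## 4 Operations and degrees of freedom

A host is *grounded* if it contains a specified copy $Z$ of $K_d^\circ$ disjoint from $B$. For a graph containing $Z$, let $\operatorname{dof}$ denote the dimension of the space of generic motions which vanish on $Z$. It is zero exactly when the graph is locally completable. For rigidity we use the same terms with $Z=K_d$ and the usual infinitesimal motions.

**Lemma 10.** *Let $d\ge2$ and let $(P',P)$ be an operation. Suppose that either*

*(a) it preserves local or global completability, and $H_0\cup P'$ is globally completable for some host $H_0$ with at least $d$ vertices; or*

*(b) it is an extension which preserves rigidity or global rigidity.*

*Then, in the respective setting, $\operatorname{dof}(H\cup P)\le\operatorname{dof}(H\cup P')$ for every grounded host $H$.*

*Proof.* A motion of $P'$ which vanishes on $B$ is zero. In case (a) this follows by extending it by zero to $H_0\cup P'$. Thus we can reduce $\operatorname{dof}(H\cup P')$ to zero by adding exactly that many edges between $Z$ and $V(H)$. Each such edge reduces $\operatorname{dof}(H\cup P)$ by at most one.

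It therefore suffices to show that $\operatorname{dof}(H\cup P')=0$ implies $\operatorname{dof}(H\cup P)=0$. This is immediate if the local property is preserved, so suppose the global one is.

Glue two copies of $H\cup P'$ along $Z=\{z_1,\dots,z_d\}$. List the other vertices of the two copies of $H$ as $u_1,\dots,u_k$, and put $w_0=z_1$. For $j=1,\dots,k$ add a vertex $w_j$ adjacent to $w_{j-1},u_j,z_3,\dots,z_d$. Finally add $w_{k+1}$, adjacent to $w_k$ and to all of $Z$. Each intermediate graph has $\operatorname{dof}=0$. We claim that the final graph has the global property.

In case (b), eliminating $w_{k+1},\dots,w_1$ in turn leaves a complete graph, and Lemma 5 applies at each step.

In case (a), let $q$ be equivalent to a generic $p$. We may assume $q=p$ on $Z$, and then $q=p$ at $w_{k+1}$. Suppose that $q=p$ at $w_j$, and let $u$ be an earlier neighbour of $w_j$. Then $\langle q_u-p_u,p_{w_j}\rangle=0$. By Lemma 1(a), $q_u$ is algebraic over the coordinates of $p$ at the vertices preceding $w_j$. Hence $q_u=p_u$.

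By downward induction, $q=p$ on both copies of $H$. The global completability of $H_0\cup P'$ shows that the positions on $B$ and the edge values of $P'$ determine the positions on $I'$. So $q=p$, proving the claim.

Now apply the operation to each copy in turn. The result has the global property, so it has $\operatorname{dof}=0$. The vertices $w_1,\dots,w_k$ do not change $\operatorname{dof}$, and $w_{k+1}$ reduces it by at most one. Hence $2\operatorname{dof}(H\cup P)\le1$. □

## 5 Operations preserving global rigidity

The separator in the next proof follows Jordán's example on X-replacement [12, Section 4.1].

**Theorem 11.** *Let $s\ge1$.*

*(a) If $d\ge3$, infinitely many globally rigid graphs in $\mathbb R^d$ cannot be obtained from a smaller globally rigid graph by an extension of size at most $s$ which preserves global rigidity.*

*(b) If $d\ge4$, the same holds with rigidity in place of global rigidity.*

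*Proof.* Put $j=1$ in case (a) and $j=2$ in case (b). Obtain $G$ from a looped $(d+1,s)$-chain by deleting the loops and, in case (b), the closing link.

By Theorems 2 and 8, $G$ has the required property. It has girth greater than $2s$, minimum degree at least $2d-1\ge d+1+j$, and
$$|E(G)|=d|V(G)|-\tbinom{d+1}2+2-j.$$
By Theorem 4 and the rank condition for rigidity, no graph on at least $d+2$ vertices with the property has a smaller value of $|E|-d|V|$.

Suppose that an extension $(P',P)$ as in the statement produces $G$ from a smaller graph $G'$ with the property. Then $P$ is a forest and $|V(G')|\ge d+2$.

We first show that the edges of $P'$ correspond to edge-disjoint paths in $P$. Let $X$ be the set of boundary vertices in a component of $P$, or in a component of $P-e$ for an edge $e$. Put $c=0$ or $c=1$, respectively. Form a grounded host by joining $B\setminus X$ completely to $Z$, and $X$ completely to a disjoint copy of $K_d$.

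The two parts of this host have $\binom{d+1}2$ relative degrees of freedom, of which $P$ removes at most $c$. One edge between $X$ and $B\setminus X$ removes one, and two distinct edges remove two. By Lemma 10, $P'$ has at most $c$ such edges. Hence the ends of each edge of $P'$ are joined by a path in $P$, and these paths are edge-disjoint.

Next suppose that $j+1$ of the paths pass through some $v\in I$. Their ends lie in distinct branches at $v$. Choose one branch from each path, and let $X$ be the set of boundary vertices in the chosen branches. Form a host $H$ from two new copies of $K_{d+1}$ sharing $d-j$ vertices. Join $X$ completely to one copy and $B\setminus X$ completely to the other.

In $H\cup P$, the shared vertices and $v$ form a separator of size $d-j+1$. So $H\cup P$ does not have the property.

In $H\cup P'$, both halves of $H$ are globally rigid, so we may regard them as cliques. They are joined by $j+1$ disjoint edges. If $j=2$, these three generic edges remove the three relative degrees of freedom, and $H\cup P'$ is rigid. If $j=1$, eliminate the ends in $X$ of the two edges in turn. Lemma 5 applies both times, and we are left with two cliques sharing $d+1$ vertices. Thus $H\cup P'$ is globally rigid. In both cases we have a contradiction.

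So at most $j|I|$ of the paths meet $I$. The number of other paths is at most the number of edges of $P-I$. If $I\neq\emptyset$, the forest $P$ has at least $(d+j)|I|+1$ edges incident with $I$. Hence
$$|E(G)|-|E(G')|\ge d|I|+1.$$
This also holds when $I=\emptyset$, because $G'$ is smaller. Thus $|E|-d|V|$ is smaller for $G'$ than for $G$, a contradiction. Varying $N$ gives infinitely many examples. □

## 6 Operations preserving global completability

We now allow operations which delete vertices. A host cannot be attached to the vertices of $I'$, so we have to bound their number from the behaviour of $P'$ on its boundary.

### 6.1 Weights on trees

Call a tree *regular* if it has an edge and all its non-leaves have degree $d+1$. For generic $p$, such a tree has a non-zero weighting $\omega$ in equilibrium at all non-leaves. It is nowhere zero and unique up to scaling.

Fix a 2-colouring of the tree. For a leaf $b$ with neighbour $x$, put $m_b=\omega_{bx}p_bp_x^\top$ if $b$ has the first colour, and $m_b=-\omega_{bx}p_xp_b^\top$ otherwise.

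**Lemma 12.** *Let $S$ be a regular tree and let $d\ge2$.*

*(a) Suppose that for each leaf $b$ we choose one of $m_b$, $-m_b^\top$ and $0$, and that the chosen matrices sum to zero. Then the same option was chosen at every leaf.*

*(b) If the leaves are partitioned into $k$ non-empty classes, the sums of the $m_b$ over the classes span a space of dimension at least $\min\{d,k-1\}$.*

*Proof.* Both statements hold for a single edge. Otherwise choose a non-leaf $x$ with neighbours $b_1,\dots,b_d,y$, where the $b_i$ are leaves. By symmetry we may assume that the $b_i$ have the first colour. Let $S_0=S-\{b_1,\dots,b_d\}$, and fix $p$ and $\omega$ on $S_0$.

The vectors $y_i=\omega_{b_ix}p_{b_i}$ sum to $-\omega_{xy}p_y$. As the $p_{b_i}$ vary, they range over a dense set of tuples with this sum. The matrices $m_{b_i}=y_ip_x^\top$ sum to the matrix $m_x$ of $S_0$.

(a) By genericity, the sum vanishes identically in the $y_i$. Suppose $b_1$ and $b_2$ have different options. Adding $u$ to $y_1$ and $-u$ to $y_2$ changes the sum by the difference of two of $up_x^\top$, $-p_xu^\top$ and $0$. This is non-zero for suitable $u$. So all the $b_i$ have the same option. Give it to $x$ and apply induction to $S_0$.

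(b) Suppose the $b_i$ meet $j$ classes. Merge these classes and replace the $b_i$ by $x$. By induction, the class sums for $S_0$ span a space of dimension at least $\min\{d,k-j\}$.

The span for $S$ contains this space. It also contains the sums of any $j-1$ of the merged classes, to which we can add arbitrary matrices of the form $up_x^\top$ independently. Each can be chosen to increase the dimension as long as it is less than $d$. So the bound holds for some choice, and hence generically. □

### 6.2 Replacing a forest

**Theorem 13.** *Let $d\ge2$ and let $(P',P)$ be an operation such that*

*(i) $P$ is a forest whose set of leaves is $B$, no two leaves are adjacent, and the vertices of $I$ have degree at least $2d$, except for at most one vertex of degree $2d-1$ in each component;*

*(ii) in $P'$, each vertex of $B$ has no loop and at most one neighbour, and no non-zero generic motion vanishes on $B$;*

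*(iii) $\operatorname{dof}(H\cup P)\le\operatorname{dof}(H\cup P')$ for every grounded host $H$;*

*(iv) $\operatorname{rank}P'-d|I'|\ge|E(P)|-d|I|$.*

*Then $|I'|\ge|I|$.*

*Proof.* We represent weights on $P'$ by matrix-valued flows on $P$. We then locate a forest of $P'$ inside $P$ and compare the two graphs by a count.

By deleting edges, we may assume that the rows of $C(P',p)$ are independent for generic $p$. For $Q\subseteq P'$ let $W(Q)$ be the space of weights supported on $Q$ and in equilibrium at every vertex of $I'$. Put $W=W(P')$.

An element $\omega\in W$ is determined by its *loads* $L_b=(\Omega p)_b$, $b\in B$. If $P$ has $c$ components and $\deg$ denotes degree in $P$, then (iv) gives
$$\dim W\ge|E(P)|-d|I|=c+\sum_{v\in I}(\deg v-d-1). \tag{3}$$

For $v\in I$ and $vu\in E(P)$, define $\varphi_{vu}(\omega)$ as a sum over the leaves $b$ reached from $v$ through $u$. The term for $b$ is $p_bL_b^\top$ if $b$ is at odd distance from $v$, and $-L_bp_b^\top$ otherwise.

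**Claim 1.** *For $v\in I$ and distinct neighbours $u,u'$ of $v$:*

*(a) the sum of $\varphi_{vx}$ over all neighbours $x$ of $v$ is zero;*

*(b) $\dim\varphi_{vu}(W)\le1$;*

*(c) $\dim w^\top(\varphi_{vu}+\varphi_{vu'})(W)\le1$ for every $w\in\mathbb R^d$.*

*Proof.* Let $\varphi$ be the sum in question. Let $X_1$ and $X_2$ be the sets of leaves occurring in it at odd and even distance from $v$. Take new $d$-sets $Y_1,Y_2$. Form a grounded host $H$ by completely joining $X_1\cup Y_1$ to $Y_2$, $X_2$ to $Y_1$, and the rest of $B$ to $Z$.

The motions of $H$ which vanish on $Z$ are the bipartite motions of [13]. They equal $Ap$ on $X_1\cup Y_1$, $-A^\top p$ on $X_2\cup Y_2$, and zero elsewhere, where $A$ is any matrix. For (c), also join $d-1$ vertices of $Y_1$ completely to $Z$. This restricts $A$ to the matrices $aw^\top$, where $w$ is normal to these vertices.

Such a motion $f$ extends to $P'$ if and only if
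$$\sum_{b\in B}\langle f_b,L_b\rangle=\operatorname{tr}(A\varphi(\omega))$$
vanishes for all $\omega\in W$. The extension is unique by (ii). So the number of degrees of freedom removed by $P'$ is $\dim\varphi(W)$ in (a) and (b), and $\dim w^\top\varphi(W)$ in (c).

On $P$, use the same two formulas according to parity. In (a), using them on the whole component gives a motion for every $A$. In (b) and (c), use them on the chosen branches and use zero elsewhere. This gives a motion if $\langle p_v,Ap_u\rangle=0$ in (b), and if $\langle p_v,a\rangle=0$ in (c). Each is a single condition.

The bounds now follow from (iii). In (c) we obtain a dense set of directions $w$, and the condition is closed. □

We may thus write $\varphi_{vu}(\omega)=\lambda_{vu}(\omega)M_{vu}$, where $\lambda_{vu}$ is a linear form and $M_{vu}\ne0$. If $u\in I$, then (a) gives $\varphi_{uv}=\varphi_{vu}^\top$, and we take $\lambda_{uv}=\lambda_{vu}$ and $M_{uv}=M_{vu}^\top$. For a leaf $b$ we have $\varphi_{vb}=p_bL_b^\top$. Hence the values $\lambda_e(\omega)$ determine $\omega$.

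Let $P_Q$ be the subforest of $P$ formed by the edges $e$ for which $\lambda_e$ is non-zero on $W(Q)$. For $v\in I$ let $r_Q(v)$ be the dimension of the span of the matrices $M_{vu}$ with $vu\in E(P_Q)$. These forests and numbers are the same for all generic $p$. We have
$$\dim W(Q)\le|E(P_Q)|-\sum_{v\in I}r_Q(v). \tag{4}$$
Indeed, Claim 1(a) gives $r_Q(v)$ independent equations on the edges of $P_Q$ at $v$. In a forest, a dependence among equations at different vertices would yield a non-zero equation on a single edge. This is impossible by the definition of $P_Q$.

We write $x\parallel y$ when $x$ and $y$ are linearly dependent.

**Claim 2.** *If $v\in I\cap V(P_Q)$ and $\lambda_{vu}\ne0$, then there is an edge $vu'$ of $P_Q$ such that $w^\top M_{vu}\parallel w^\top M_{vu'}$ for all $w$ and all generic $p$.*

*Proof.* If $vu\in E(P_Q)$, take $u'=u$. Otherwise take any edge $vu'$ of $P_Q$. The forms $\lambda_{vu}$ and $\lambda_{vu'}$ are then independent, and Claim 1(c) applies. □

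Take a maximal spanning forest of $P'$, and repeatedly delete vertices of $I'$ whose current degree is at most $d$. The remaining components are the *pieces*. A *trivial* piece is a single vertex $b\in B$, and for it we put $P_T=\{b\}$. Every other piece $T$ is a tree whose leaves lie in $B$ and whose other vertices lie in $I'$ and have degree at least $d+1$.

**Claim 3.** *Let $T$ be a non-trivial piece. Then $P_T$ is the smallest subtree of $P$ containing the leaves of $T$. Distances between these leaves have the same parity in $T$ as in $P$. If $v\in I$ has degree $\sigma_v>0$ in $P_T$, then*
$$r_T(v)\ge\rho_v:=\min\{d,\sigma_v-1\}.$$

*Proof.* Any set of at most $d+1$ leaves of $T$ lies in a regular subtree whose leaves are leaves of $T$. Apply Claim 1(a) and Lemma 12(a) to its weighting. This shows that its leaves lie in one component of $P$ and have the stated parities.

Lemma 12(b) with two classes shows that every edge separating two leaves of $T$ belongs to $P_T$. No other edge does, by Claim 1(a). Applying Lemma 12(b) to the branches at $v$ gives the last assertion. □

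We shall change $p$ in two ways, using a rational invertible matrix $R$. Both changes keep $p$ generic.

- Applying $R$ to a component $J$ of $P'$ leaves $W(J)$ unchanged. For $\omega\in W(J)$, it replaces $M=\varphi_{vu}(\omega)$ by $RMR^\top$.
- Applying $R$ to one colour class of a non-trivial piece $T$ leaves $W(T)$ unchanged. For $\omega\in W(T)$, it replaces $M=\varphi_{vu}(\omega)$ by $RM$ or by $MR^\top$, as we choose. This uses the parity statement in Claim 3.

Call a vertex of $P$ *covered* if it lies in $P_T$ for some piece $T$. Call an edge *free* if it lies in no such $P_T$.

**Claim 4.**

*(a) If a piece $T$ and a subgraph $Q$ of $P'$ are vertex-disjoint, then so are $P_T$ and $P_Q$.*

*(b) Let $J$ be a component of $P'$, and let $v\in I\cap V(P_J)$ be joined to covered vertices by $j$ free edges of $P_J$. Then $r_J(v)\ge\min\{d,j\}$. If $v$ is covered, then $r_J(v)\ge\min\{d,j+1\}$.*

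*(c) If $j\ge1$ in (b), then $v\notin V(P_{J'})$ for every other component $J'$.*

*Proof.* (a) A leaf of $P$ in $P_Q$ belongs to $Q$, so a common vertex would lie in $I$. Claim 2 would then give $w^\top M\parallel w^\top M'$ for all $w$, where $M$ and $M'$ are non-zero matrices arising from $W(T)$ and $W(Q)$. We may replace $M$ by any $MR^\top$ without changing $M'$. This is a contradiction.

(b) Let $vu$ be one of the $j$ edges, with $u\in V(P_T)$. If $u\in B$, then $T$ is trivial and $M_{vu}w\parallel p_u$. Otherwise Claim 2 at $u$ gives $M_{vu}w\parallel M_{uu'}^\top w$ for an edge $uu'$ of $P_T$. In either case the vector on the right depends only on $p|_T$ and $w$, and we can multiply it by any $R$ by changing $p|_T$. If $v$ is covered, the same applies to $M_{vu_0}w$, where $vu_0$ is an edge of the tree covering $v$.

The pieces involved are distinct, since $P$ is a forest. We can therefore make any $d$ or fewer of these vectors independent for generic $w$. The corresponding matrices $M_{vu}$ are then independent.

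(c) Let $vu$ be one of the $j$ edges and put $M=M_{vu}$. By the argument for (b), we may choose $p$ and $w_0$ so that $\alpha=w_0^\top Mw_0\ne0$.

Suppose $v\in V(P_{J'})$. Claim 2 gives a non-zero matrix $M'$ arising from $W(J')$ with $w^\top M\parallel w^\top M'$. Moving $J$ gives $w^\top RMR^\top\parallel w^\top M'$ for all $w$ and, by density, all real matrices $R$.

Fix $w$ with $w^\top M'\ne0$, and let $R$ vary subject to $R^\top w=w_0$. Then $RM^\top w_0$ ranges over the hyperplane $\{x:\langle w,x\rangle=\alpha\}$. This hyperplane is not contained in a line through the origin, a contradiction. □

We now count. Root each component of $P$ at a vertex of $I$ of minimum degree. For each component $J$ of $P'$, *charge* every free edge of $P_J$ to its lower end if that end is uncovered, and to its upper end otherwise.

Let $a_J(v)$ be the charge at $v$, and let $a$ be the total charge over all $J$. Let $n_0$ be the number of pairs $(J,v)$ in which $v$ is an uncovered vertex of $P_J$. By Claim 4(a), a covered vertex of $I$ lies in exactly one $P_J$. Sums over $T$ below run over the non-trivial pieces, and we put $m_T=|V(T)\cap I'|$ and $I_T=V(P_T)\cap I$.

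Each deletion made in forming the pieces increases the number of components by at most $d-1$. Each $J$ meets $B$ by (ii), so it contains a piece. Contracting the trees $P_T$ in $P_J$ leaves a forest whose edges are the free edges of $P_J$. Therefore
$$(d-1)\Bigl(|I'|-\sum_Tm_T\Bigr)\ge\#\{\text{pieces}\}-\#\{\text{components of }P'\}\ge a-n_0. \tag{5}$$

The tree $P_T$ has $1+\sum_{v\in I_T}(\sigma_v-1)$ edges and $b_T=2+\sum_{v\in I_T}(\sigma_v-2)$ leaves. Also $\dim W(T)\ge b_T-1-(d-1)m_T$. By (4) and Claim 3,
$$(d-1)m_T=\eta_T+\sum_{v\in I_T}(\rho_v-1) \tag{6}$$
for an integer $\eta_T\ge0$. If $\eta_T=0$, then $r_T(v)=\rho_v$ for all $v\in I_T$.

Summing (4) over the components $J$ and using (3), we obtain
$$0\ge c+\sum_{v\in I}(\deg v-d-1)-\sum_T|E(P_T)|-a+\sum_{J,v}r_J(v). \tag{7}$$
Add twice (7) to (5) and substitute (6). This gives
$$(d-1)(|I'|-|I|)\ge\sum_T(\eta_T-2)+\sum_{v\in I}\tau_v, \tag{8}$$
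where
$$\tau_v=\begin{cases}2\deg v-3d-1+\sum_{J:\,v\in V(P_J)}\bigl(2r_J(v)-a_J(v)-1\bigr)&\text{if $v$ is uncovered,}\\[2pt] 2(\deg v-\sigma_v)-3d+\rho_v+2r_J(v)-a_J(v)&\text{if $v$ is covered and in $P_J$,}\end{cases}$$
with a further $2$ added when $v$ is a root. Only a root can have degree $2d-1$, and the added $2$ compensates for this in the following estimates.

*Uncovered vertices.* If $v$ has no covered child in $P_J$, then $a_J(v)\le1$ and the term for $J$ is non-negative. By Claim 4(c), at most one $J$ gives $v$ a positive number $j$ of covered children. For this $J$ we have $a_J(v)\le\min\{j+1,\deg v\}$ and $r_J(v)\ge\min\{d,j\}$. Its term is therefore at least $\min\{-1,\,2d-\deg v-1\}$. Hence $\tau_v\ge d-2\ge0$.

*Covered vertices with $\sigma_v\ge d+1$.* Here $r_J(v)\ge\rho_v=d$ and $a_J(v)\le\deg v-\sigma_v$. So $\tau_v\ge\deg v-\sigma_v$. If $v$ is the top vertex of its tree $P_T$, then $\tau_v\ge2$. Indeed, either $v$ is a root, or the edge to its parent is free and is not charged to $v$.

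*Covered vertices with $\sigma_v\le d$.* If $r_J(v)\ge d$, the displayed expression is at least $\deg v-d-1$. Otherwise $r_J(v)\ge a_J(v)+1$ by Claim 4(b), and $r_J(v)\ge\sigma_v-1$ by Claim 3. The expression is then at least $2\deg v-3d-1$. In both cases $\tau_v\ge d-1$.

It follows that $\eta_T+\sum_{v\in I_T}\tau_v\ge2$ for every $T$, unless all of the following hold:

- $d=2$ and $\eta_T=0$;
- the top vertex of $P_T$ has degree $2$ in $P_T$;
- every other $u\in I_T$ has $\sigma_u=\deg u\ge4$.

We exclude this case. We show by induction from the leaves that each edge $vu$ of $P_T$, with $u$ below $v$, corresponds to an edge $xy$ of $T$ in the following sense. The leaves of $T$ on the side of $x$ are precisely those below $u$ in $P_T$, and
$$\varphi_{vu}(\omega)=\omega_{xy}\,p_xp_y^\top\qquad(\omega\in W(T)).$$

This is clear when $u$ is a leaf. Otherwise $u$ has at least three children, with corresponding edges $x_iy_i$. The $x_i$ are distinct, because their sets of leaves are disjoint. Since $r_T(u)=2$, any three of the matrices $p_{x_i}p_{y_i}^\top$ are dependent. The $p_{x_i}$ are pairwise independent, so the $p_{y_i}$ are all parallel. Hence the $y_i$ are a single vertex $x$.

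Claim 1(a) and equilibrium at $x$ now give
$$\varphi_{vu}(\omega)=p_x\Bigl(\sum_y\omega_{xy}p_y\Bigr)^{\!\top},$$
where $y$ runs over the other neighbours of $x$ in $T$. For each such $y$, some regular subtree uses exactly the edges $xx_1,xx_2,xy$ at $x$. Since $\varphi_{vu}(W(T))$ has dimension one, there is exactly one such $y$. This completes the induction.

At the top vertex, Claim 1(a) now says that two matrices $p_{x_1}p_{y_1}^\top$ and $p_{x_2}p_{y_2}^\top$ with $x_1\ne x_2$ are proportional. This is impossible. So the right side of (8) is non-negative, and $|I'|\ge|I|$. □

### 6.3 Irreducibility of chains

**Theorem 14.** *Let $d\ge2$ and $s\ge1$, and let $G$ be a $(d,s)$-chain. Suppose that $G$ is obtained from a globally completable graph $G'$ by an operation of size at most $s$ which preserves global completability or preserves local completability in $\mathbb R^d$. Then*
$$|V(G')|\ge|V(G)|\quad\text{and}\quad|E(G')|\ge|E(G)|.$$
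*Consequently the globally completable graphs in $\mathbb R^d$ have a finite inductive construction if and only if $d=1$.*

*Proof.* Let the operation be $(P',P)$, with $P\subseteq G$. We first enlarge it. Start with $U=V(P)$, and repeatedly add to $U$ any vertex with at least two neighbours in $U$. By (G2), each step reduces the number of components of $G[U]$. So the process ends with $|U|\le2s-1$.

Add all host edges incident with $U$ to both $P'$ and $P$. Take the neighbours of $U$ outside $U$ as the new boundary, renaming the other common vertices. Every application of the enlarged operation is an application of the original one, so it preserves the same property. We use our previous notation for it, so that $I=U$, $G=H\cup P$ and $G'=H\cup P'$.

Condition (i) of Theorem 13 follows from (G2) and (G3). Condition (ii) holds by construction and because $G'$ is locally completable. Condition (iii) is Lemma 10.

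Suppose (iv) fails. Then (G1) gives
$$d|V(G')|-h=\operatorname{rank}G'\le|E(H)|+\operatorname{rank}P'\le d|V(G')|-h.$$
Equality implies that every stress of $G'$ vanishes on $E(H)$. At least two of the $2s+1$ clusters avoid $I$, and they lie in $H$. This contradicts Lemma 9.

Thus Theorem 13 gives $|I'|\ge|I|$, and then (iv) gives $|E(P')|\ge|E(P)|$. The last assertion follows from Theorem 8, by varying $N$ and $s$, and from [10, Theorem 30]. □

## 7 Concluding Remarks

Chains have maximum degree at most $2d+1$. Our theorems therefore also exclude vertex splitting, although splittings have unbounded size in general.

They do not cover rules with several premises, such as the double V-replacement proposed by Tay and Whiteley [15], or constructions in which a step may produce a graph that is no larger than its predecessor. It remains open whether Theorem 11 holds for operations which delete vertices, and whether the logarithmic bound on the size is tight.

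The bipartite motions used in Claim 1 also settle a question raised after Lemma 33 of [10]. Suppose $V$ is partitioned into sets inducing locally completable graphs in $\mathbb R^1$, and the edges between the sets form a rigid graph in $\mathbb R^{d-1}$. Must $G$ be locally completable in $\mathbb R^d$?

The answer is no for every $d\ge3$. Take $K_{n,n}$, which is rigid in $\mathbb R^{d-1}$ for large $n$ [1]. Add on each side a spanning star with a loop at its centre. Since $d\ge3$, some non-zero symmetric matrix $A$ annihilates the positions of both centres. The map equal to $Ap$ on one side and $-Ap$ on the other is a non-trivial motion.

## References

[1] E. D. Bolker and B. Roth, When is a bipartite graph a rigid framework?, *Pacific J. Math.* 90 (1980), 27–44.

[2] R. Connelly, Generic global rigidity, *Discrete Comput. Geom.* 33 (2005), 549–563.

[3] R. Connelly, T. Jordán, and W. Whiteley, Generic global rigidity of body-bar frameworks, *J. Combin. Theory Ser. B* 103 (2013), 689–705.

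[4] J. Cruickshank, B. Jackson, T. Jordán, and S. Tanigawa, Rigidity of graphs and frameworks: a matroid theoretic approach, arXiv:2508.11636.

[5] P. Erdős and H. Sachs, Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl, *Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe* 12 (1963), 251–257.

[6] D. Garamvölgyi, B. Jackson, T. Jordán, and S. Villányi, Sufficient conditions for bipartite rigidity, symmetric completability and hyperconnectivity of graphs, arXiv:2511.00298.

[7] J. Graver, B. Servatius, and H. Servatius, *Combinatorial Rigidity*, American Mathematical Society, 1993.

[8] B. Hendrickson, Conditions for unique graph realizations, *SIAM J. Comput.* 21 (1992), 65–84.

[9] B. Jackson and T. Jordán, Connected rigidity matroids and unique realizations of graphs, *J. Combin. Theory Ser. B* 94 (2005), 1–29.

[10] B. Jackson, T. Jordán, and S. Tanigawa, Combinatorial conditions for the unique completability of low rank matrices, EGRES Technical Report TR-2014-01; *SIAM J. Discrete Math.* 28 (2014), 1797–1819. Statement numbers refer to the report.

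[11] B. Jackson, T. Jordán, and S. Tanigawa, Unique low rank completability of partially filled matrices, *J. Combin. Theory Ser. B* 121 (2016), 432–462.

[12] A. Nixon and E. Ross, One brick at a time: a survey of inductive constructions in rigidity theory, arXiv:1203.6623.

[13] A. Singer and M. Cucuringu, Uniqueness of low-rank matrix completion by rigidity theory, *SIAM J. Matrix Anal. Appl.* 31 (2010), 1621–1641.

[14] S. Tanigawa, Sufficient conditions for the global rigidity of graphs, *J. Combin. Theory Ser. B* 113 (2015), 123–140.

[15] T.-S. Tay and W. Whiteley, Generating isostatic frameworks, *Structural Topology* 11 (1985), 21–69.
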